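# Fair k-Center Clustering in One Pass, Without Seeing the Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair k-center asks for k clusters of small radius, each containing every protected group in a prescribed proportion. Known streaming algorithms summarize the data, solve an assignment problem on the summary, and read the data again to label it. We determine what is lost when labels must be written during the first pass, and what is lost when group memberships are hidden.

Given an upper bound τ on the optimal fair radius, our algorithm labels each of n points on arrival, stores only k points, and never reads a protected attribute. For any ε ∈ (0,1], its clusters have radius O(τ ε⁻¹ log n). With high probability, they respect the proportions of polynomially many, arbitrarily overlapping groups up to a factor $e^{\varepsilon}$ and an additive O(ε⁻¹ log n).

For $(\varepsilon^{-1}\ln n)^2\le k\le n^{1/4}$, this radius is optimal up to a constant under either restriction alone. No one-pass algorithm with $n^{1/3}$ bits of memory does better, even if it sees the groups. No algorithm that cannot see the groups does better, even offline. Both bounds hold for two groups on a line. If only additive violation is allowed, the best one-pass ratio lies between Ω(k) and O(k log k), provided n is large relative to k, the memory and the violation. Two passes are known to give a constant.

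## CCS CONCEPTS

• **Theory of computation → Streaming models; Online algorithms; Facility location and clustering.**

## KEYWORDS

group fairness, k-center clustering, irrevocable assignment, lower bounds

## 1 INTRODUCTION

A cluster label often decides which offer, advertisement or service a person receives. Chierichetti et al. [10] therefore proposed that every cluster should reflect the demographic makeup of the data. In the general form of this requirement [5, 7], the share of each protected group in each cluster must lie between two given bounds. With the maximum radius as the objective, this is the *fair k-center* problem.

Bera, Das, Galhotra and Kale [6] brought the problem to massive data. They gave a 9-approximation in MapReduce and a two-pass streaming algorithm with ratio arbitrarily close to 7, both with constant additive violation. Given a guess of the optimal radius, their first pass selects centers and counts the members of each group near each center. A linear program then decides how to redistribute these counts, and the second pass labels the points.

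This design makes two demands that an application may be unable to meet. Nobody is labeled until everybody has been seen, and everybody's protected attributes must be known. Ordinary k-center makes neither demand once the radius is guessed. We ask whether fairness needs them.

To our knowledge, earlier work does not answer this. Coresets for fair and capacitated k-median and k-means [2, 14, 20, 22] can be built in one pass, but labeling the original points takes another. The algorithms of [11, 17] concern a different problem of the same name, which constrains the groups of the centers. Labeling on arrival has been studied for unconstrained k-means [16]. Probabilistic fair clustering [15] allows uncertain memberships, but takes their probabilities as input.

**Our Contributions.** We show that each demand is worth a factor Θ(ε⁻¹ log n) in the radius, and that paying this factor once removes both.

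Let Γ be the family of groups. A clustering is *(ε,λ)-fair* if it meets the prescribed bounds up to a factor $e^{\varepsilon}$ and an additive λ. A *one-pass* algorithm writes a final label for every point without rereading the input. It is *online* if it labels each point on arrival. An algorithm is *blind* if it has no access to group memberships.

Throughout, algorithms are given a number τ that is at least the optimal fair radius, and *ratio R* means radius at most Rτ, where R ≥ 1. Labeling on arrival needs such a scale even without fairness (Remark 2.5).

**Theorem 1.1.** *Let ε ∈ (0,1] and δ ∈ (0,1). There is a blind online algorithm that, given τ, opens at most k centers, stores only these and their arrival times, and assigns the t-th point to a center within distance $144\,\tau\,\varepsilon^{-1}\ln(2t)$. With probability at least 1−δ, its output is (ε,λ)-fair for*

$$\lambda=16\,\varepsilon^{-1}\ln\frac{2k(|\Gamma|+1)}{\delta}.$$

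*The groups may overlap arbitrarily. If memberships are visible, the algorithm can be made deterministic using O(k|Γ|) counters, with δ replaced by 1 in the formula.*

The algorithm solves no linear program and evaluates O(k) distances per point. It is not told n, k or the prescribed proportions.

Our lower bounds use two groups, red and blue, each required to form half of every cluster. The n points lie on the real line, n is even, and the algorithm is told the exact optimal radius. Below, $Q_0$ is a sufficiently large absolute constant.

**Theorem 1.2.** *Let ε ∈ (0,1]. Suppose a one-pass algorithm with S bits of memory, which may see the groups, outputs an (ε,λ)-fair clustering of ratio R with probability at least 1/2. If*

$$Q:=\frac{\varepsilon^3 n}{k(\lambda+S+\log_2 n)}\ge Q_0,$$

*then $R=\Omega(\min\{\sqrt k,\ \varepsilon^{-1}\log Q\})$. If the failure probability is at most 1/(2k), then $\sqrt k$ can be replaced by k.*

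**Theorem 1.3.** *Let ε ∈ (0,1]. Suppose a blind algorithm, which may be offline and use unlimited memory, outputs an (ε,λ)-fair clustering of ratio R with probability at least 1/2. Define Q as above with S = 0. If $Q\ge Q_0$, then $R=\Omega(\min\{k,\ \varepsilon^{-1}\log Q\})$.*

If $(\varepsilon^{-1}\ln n)^2\le k\le n^{1/4}$ and $S,\lambda\le n^{1/3}$, then $Q=\Omega(n^{1/24})$. In this range, both lower bounds match Theorem 1.1 in n and in ε.

The multiplicative slack cannot be dropped cheaply. A similar need for it is known in sliding windows [12]. For the purely additive violation used in [6], we prove the following.

**Theorem 1.4.** *If $n\ge Q_0k^2(\lambda+S+\log_2 n)$, every one-pass algorithm with S bits of memory that outputs a (0,λ)-fair clustering of ratio R with probability at least 1/2 has R = Ω(k). Conversely, given k and τ, a blind online algorithm achieves exact fairness and ratio O(k log k) with probability at least 1/2.*

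Thus the second pass of [6] is necessary for a constant ratio in small memory.

**High Level Idea.** Suppose each point draws its label from a distribution that changes by at most a factor $e^{\varepsilon}$ over distance 2τ. Every label then takes a nearly uniform sample from each optimal cluster. It is therefore nearly a mixture of fair clusters, whatever the groups are.

The principle that smooth decisions give group parity is due to Dwork et al. [13], and smooth randomized clusterings are studied in [1, 9]. With all centers known, the exponential mechanism [19] supplies such distributions.

The difficulty is that centers appear over time. An early point cannot use a center that does not yet exist, so its later neighbors must almost never use that center either. We penalize each center wherever it is close to an older one. The penalty makes all future centers negligible for every point already seen. It also vanishes for the earliest center within a suitable distance of the point, so each point keeps a good choice. This is a smooth counterpart of the earliest-representative rule in [6].

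For the one-pass lower bound, we send alternating red and blue batches along a line. After any batch, the input can be completed to a fair instance by adding points only at the starting end. Clusters near the moving end must therefore be nearly fair at all times. A nearly fair cluster can grow only by a factor 1+O(ε), plus an additive term, when it is fed a single color. It needs Ω(ε⁻¹ log n) batches to become large, and by then it is long.

## 2 DEFINITIONS AND PRELIMINARIES

Let $\mathcal X=\{x_1,\dots,x_n\}$ be points in a metric space with distance d, listed in order of arrival. Points have identifiers and may share a location. We write $d(x,A)=\min_{a\in A}d(x,a)$, with $d(x,\emptyset)=\infty$. Each group $G\in\Gamma$ is a subset of $\mathcal X$ and has bounds $0\le\alpha_G\le\beta_G\le1$.

A *k-clustering* is a set $C\subseteq\mathcal X$ of at most k centers with a map $\phi:\mathcal X\to C$. Its radius is $\max_x d(x,\phi(x))$. As in [6], φ is unrestricted. In particular, a center need not be assigned to itself.

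**Definition 2.1 (Fairness).** A partition of $\mathcal X$ is *(ε,λ)-fair for G* if each part K satisfies

$$e^{-\varepsilon}\alpha_G|K|-\lambda\ \le\ |K\cap G|\ \le\ e^{\varepsilon}\beta_G|K|+\lambda .$$

It is *(ε,λ)-fair* if this holds for all $G\in\Gamma$, and *exactly fair* if it is (0,0)-fair.

**Problem 2.2 (Fair k-center).** Find an exactly fair k-clustering of minimum radius. We assume that one exists and denote its radius by $OPT_f$.

**Definition 2.3 (Attainable group).** A group G, with its bounds, is *τ-attainable* if some partition of $\mathcal X$ into sets of diameter at most 2τ is exactly fair for G. The partition may depend on G and may have any number of parts.

**Observation 2.4.** *If $\tau\ge OPT_f$, then every group is τ-attainable, and any set of points with pairwise distances above 2τ has size at most k.*

Both statements hold because optimal clusters have diameter at most 2τ.

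**Big Data Models.** A one-pass algorithm reads the stream once and writes pairs (identifier, label) to a write-only output. Each point must be written exactly once, and at most k labels may be used. Labels are final: the points with a given label form one cluster. Our lower bounds let the algorithm delay points, know n, use free random bits, and choose centers at the end. Our algorithms label each point on arrival with a center that has already arrived.

**Remark 2.5.** Without τ, no online algorithm has a bounded ratio, even with no fairness constraints. Take k = 2 and present $M,M^2,\dots,M^T$, with T uniform in {3,4,5}. Repeat the last point to make five points in all. A ratio below (M−1)/2 requires the second label to appear for the first time at step T. For fixed random bits, this happens for at most one T.

From now on we scale distances so that τ = 1.

## 3 A ONE-PASS STREAMING ALGORITHM

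Set

$$\eta=\varepsilon/24,\qquad r_t=3\eta^{-1}\ln(2t).$$

Then $r_t\ge2$, the sequence is increasing, and $e^{-\eta r_t}=1/(8t^3)$.

Centers $c_1,c_2,\dots$ are selected by the usual threshold rule, as in [6]. If $c_j$ arrived at time $t_j$, its *score* at a point x is

$$s_j(x)=d(x,c_j)+2\max\bigl\{0,\ r_{t_j}-d(x,\{c_1,\dots,c_{j-1}\})\bigr\}. \tag{1}$$

This function never changes after $c_j$ is opened.

> **Algorithm 1: Blind online fair k-center**
>
> **Input:** the stream $x_1,x_2,\dots$ and the accuracy ε
>
> Start with an empty list C. When $x_t$ arrives:
>
> 1. If $d(x_t,C)>2$, append $x_t$ to C and record the time t.
> 2. Call $c_j\in C$ *eligible* if $d(x_t,c_j)\le2r_t$.
> 3. Assign $x_t$ to an eligible center $c_j$, drawn with probability $p_j(x_t)$ proportional to $e^{-\eta s_j(x_t)}$.

After step 1, some center is within distance 2 of $x_t$, so an eligible center exists. Observation 2.4 gives $|C|\le k$, and $2r_t=144\,\varepsilon^{-1}\ln(2t)$ is the claimed radius. One scan of C with a running minimum computes all scores. It remains to prove fairness.

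### 3.1 The fractional assignment is fair

Let $c_1,\dots,c_h$ be the centers at the end of the stream. Put $p_j(x_t)=0$ if $c_j$ is not eligible at time t, which includes the case that it is opened later. We compare p with a distribution that uses all the centers:

$$q_j(x)=\frac{e^{-\eta s_j(x)}}{\sum_{i=1}^h e^{-\eta s_i(x)}}.$$

Unlike p, it depends only on the location of x.

**Lemma 3.1.** *For all x, y and j, we have $q_j(x)\le e^{6\eta\,d(x,y)}q_j(y)$.*

*Proof.* Distance to a nonempty set is 1-Lipschitz, so each score is 3-Lipschitz. Moving from y to x changes the numerator and the denominator by a factor of at most $e^{3\eta d(x,y)}$ each. □

The next lemma is the main step. It shows that the algorithm nearly samples from q without knowing the future centers.

**Lemma 3.2.** *For all t and j, we have $|p_j(x_t)-q_j(x_t)|\le1/(4t^2)$.*

*Proof.* Write $x=x_t$. The distribution p(x) is q(x) conditioned on the eligible centers. It therefore suffices to bound the q(x)-probability of the other centers by $1/(4t^2)$.

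Let $c_i$ be the earliest center within distance $r_t$ of x. Some center opened by time t is within distance $2\le r_t$ of x, so $c_i$ exists and $t_i\le t$. Every center older than $c_i$ is at distance more than $r_t\ge r_{t_i}$ from x. Hence the second term of (1) vanishes, and $s_i(x)\le r_t$. The denominator of q(x) is thus at least $e^{-\eta r_t}$.

An ineligible center opened by time t has score above $2r_t$. There are at most t of these, so their total probability is at most $te^{-\eta r_t}=1/(8t^2)$.

Now consider a center opened at a time u > t. One of its predecessors is within distance 2 of x, so its score is at least $2(r_u-2)$. Its probability is at most

$$e^{-2\eta r_u+4\eta+\eta r_t}\le 2e^{-\eta r_u}=\frac1{4u^3}.$$

At most one center is opened at each time, and $\sum_{u>t}1/(4u^3)\le1/(8t^2)$. Adding the two bounds proves the lemma. □

For $A\subseteq\mathcal X$, let $\mu_j(A)=\sum_{x\in A}p_j(x)$. The following statement is deterministic and holds for all attainable groups at once.

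**Lemma 3.3.** *For every 1-attainable group G and every j,*

$$e^{-\varepsilon/2}\alpha_G\,\mu_j(\mathcal X)-\tfrac12\ \le\ \mu_j(G)\ \le\ e^{\varepsilon/2}\beta_G\,\mu_j(\mathcal X)+\tfrac12 .$$

*Proof.* Let O be a part of the partition that witnesses attainability. By Lemma 3.1, the values of $q_j$ on O differ by a factor of at most $e^{12\eta}=e^{\varepsilon/2}$. Hence

$$\sum_{x\in O\cap G}q_j(x)\le\beta_G|O|\max_{x\in O}q_j(x)\le e^{\varepsilon/2}\beta_G\sum_{x\in O}q_j(x).$$

Put $a(x)=\mathbf 1[x\in G]-e^{\varepsilon/2}\beta_G$. Summing over the parts gives $\sum_xa(x)q_j(x)\le0$.

If $e^{\varepsilon/2}\beta_G\ge1$, the claimed upper bound is trivial. Otherwise $|a(x)|\le1$, and Lemma 3.2 gives

$$\sum_xa(x)p_j(x)\le\sum_{t\ge1}\frac1{4t^2}<\frac12 .$$

The lower bound follows in the same way, using the minimum of $q_j$ on O and the function $a(x)=e^{-\varepsilon/2}\alpha_G-\mathbf 1[x\in G]$. □

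### 3.2 Rounding the solution

Let $N_j(A)$ be the number of points of A assigned to $c_j$. Put $\theta=\varepsilon/4$ and $\Lambda=\ln(2k(|\Gamma|+1)/\delta)$.

**Lemma 3.4.** *With probability at least 1−δ, at all times and for all $j\le k$ and $A\in\Gamma\cup\{\mathcal X\}$,*

$$e^{-\theta}\mu_j(A)-\Lambda/\theta\ \le\ N_j(A)\ \le\ e^{\theta}\mu_j(A)+\Lambda/\theta. \tag{2}$$

*If memberships are visible, a deterministic choice among the eligible centers ensures (2) with δ = 1.*

*Proof.* With $N_j$ and $\mu_j$ taken over the points seen so far, define

$$\Phi=\sum_{j\le k}\ \sum_{A}\ \sum_{\sigma\in\{\theta,-\theta\}}\exp\bigl(\sigma N_j(A)-(e^\sigma-1)\mu_j(A)\bigr).$$

Initially $\Phi\le2k(|\Gamma|+1)$. Since $1+p(e^\sigma-1)\le\exp(p(e^\sigma-1))$, Φ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds 1/δ times its initial value with probability at most δ.

Outside this event, every exponent is at most Λ. Dividing by θ gives (2), because $(e^\theta-1)/\theta\le e^\theta$ and $(1-e^{-\theta})/\theta\ge e^{-\theta}$.

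For the deterministic version, use Φ as a pessimistic estimator [21]. Maintain the numbers $N_j(A)$ and $\mu_j(A)$, and choose the eligible center that minimizes the next value of Φ. The minimum is at most the expectation, so Φ never increases. □

*Proof of Theorem 1.1.* Every group is 1-attainable by Observation 2.4. Applying (2) to G, then Lemma 3.3, then (2) to $\mathcal X$, we obtain

$$N_j(G)\le e^{\varepsilon}\beta_G\bigl(N_j(\mathcal X)+\Lambda/\theta\bigr)+e^\theta/2+\Lambda/\theta,$$

$$N_j(G)\ge e^{-\varepsilon}\alpha_G\bigl(N_j(\mathcal X)-\Lambda/\theta\bigr)-1/2-\Lambda/\theta .$$

Since ε ≤ 1 and Λ ≥ ln 4, both additive errors are at most 16Λ/ε. The other claims were checked after Algorithm 1. □

**Remark 3.5.** The proof gives more than the theorem states. The algorithm does not depend on n, so the guarantee holds for every prefix and every group attainable on that prefix. Different groups may rely on different partitions. Each point and its memberships may be chosen by an adversary who has seen the earlier labels. Finally, a further error of $1/(20t^2)$ in the probabilities keeps the sum in Lemma 3.3 below 1/2, so O(log n) bits of precision suffice for sampling.

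**Remark 3.6.** In MapReduce, the protocol of Malkomes et al. [18] selects k centers within four times the optimal unconstrained radius of every point. Once these are broadcast, each machine can perform steps 2 and 3 with scores $d(x,c_j)$ and with $r_n$ in place of $r_t$. The ineligible centers have probability at most $ke^{-\eta(2r_n-4)}\le1/(4n^2)$, so the same analysis applies. Given τ, this takes two rounds and communicates O(mk) points among m machines, however many groups there are and however they overlap.

## 4 TIGHT EXAMPLES

Throughout this section, put

$$D=\lfloor2R\rfloor,\qquad E=D+1\le3R,\qquad Z=\lambda+S+\log_2n.$$

All points have integer coordinates, so a cluster of radius at most R has diameter at most D. Every instance has $OPT_f=1$. We bring its size up to n by appending equally many red and blue points at one distant location, which needs at most one more cluster. An output is *valid* if it has at most k clusters, has ratio R, and is (ε,λ)-fair.

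### 4.1 A tight example for one-pass algorithms

Let L = 2D+1, and let B be an integer chosen below. A *gadget with stop* $T\in\{1,\dots,L\}$ occupies the positions 0,…,L of its own segment of the line. Its points arrive as follows.

- For i = 1,…,T, a batch of B points arrives at position i. The batch is red if i is odd and blue if i is even.
- If T is odd, B blue points then arrive at position 0.

For even T, pair the positions as (1,2),(3,4),…. For odd T, pair them as (0,1),(2,3),…. Either way, the gadget has at most 2EB points and splits into at most E exactly fair clusters of radius 1.

The input consists of J ≤ L gadgets with independent random stops. They arrive one after another, on segments more than 2R apart. The t-th point of the stream has identifier $(t,b_t)$, where the $b_t$ are independent uniform bits. Set

$$S'=S+\lceil\log_2(10L)\rceil,\qquad \lambda'=\lambda+S'.$$

We will always have L ≤ k ≤ n, so λ′ = O(Z). We first show that memory cannot be used to postpone many decisions.

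**Lemma 4.1.** *Fix a gadget and let T be its stop. The probability that the output is valid and that more than S′ points of its batches 1,…,T are unwritten at the end of batch T is at most 1/(10L).*

*Proof.* Fix the algorithm's random bits, all stops, and the identifier bits of all later points. Everything written after batch T is then determined by the memory state, which has at most $2^S$ values.

For each value, consider the list of identifiers from earlier stream positions that would be written later. For the event to occur, the list of the actual state must name more than S′ distinct positions, each with its correct bit. A fixed list does so with probability at most $2^{-S'}$. A union bound gives $2^{S-S'}\le1/(10L)$. □

Now fix the algorithm's random bits, all identifier bits, and the stops of the preceding gadgets. The run up to the end of batch T is the same for every stop that is at least T. Let $W_c(T)$ be the set of points of batches 1,…,T that have been written with label c by then, and let $m_c(T)=|W_c(T)|$. Call T *good* if the following hold.

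1. At most S′ points of these batches are unwritten.
2. At most k of the sets $W_c(T)$ are nonempty, and each has diameter at most D.
3. Each $W_c(T)$ that contains a point at a position above D has at least $e^{-\varepsilon}m_c(T)/2-\lambda'$ points of each color.

**Claim 4.2.** *If the actual stop is T, the output is valid, and condition 1 holds, then T is good.*

*Proof.* Condition 2 follows from validity. A cluster with a point at a position above D cannot contain a point at position 0 or outside the gadget. It therefore consists of $W_c(T)$ and at most S′ other points. Its fairness gives condition 3. □

**Lemma 4.3.** *Let ε ≥ 0 and suppose L is good. Then some label c satisfies $m_c(D)=0$ and $m_c(L)-m_c(L-1)\ge(B-S')/k$. Moreover, whenever T−1 and T are both good,*

$$m_c(T)\le e^{2\varepsilon}\bigl(m_c(T-1)+6\lambda'\bigr). \tag{3}$$

*Proof.* If B ≤ S′, an unused label will do. Otherwise, by conditions 1 and 2, some nonempty $W_c(L)$ contains at least (B−S′)/k points of batch L. All its points lie at positions at least L−D = D+1. Hence $m_c(D)=0$. Also, the inequality in condition 3 holds for c at every good time, trivially so when the set is empty.

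Suppose batch T is red; the other case is symmetric. Let b(T) be the number of blue points in $W_c(T)$. Any blue point added during batch T was unwritten after batch T−1, so $b(T)\le b(T-1)+S'$. Apply condition 3 to the blue points at time T and to the red points at time T−1:

$$\tfrac12e^{-\varepsilon}m_c(T)-\lambda'\ \le\ b(T)\ \le\ \bigl(1-\tfrac12e^{-\varepsilon}\bigr)m_c(T-1)+\lambda'+S'.$$

Thus $m_c(T)\le(2e^\varepsilon-1)m_c(T-1)+6e^\varepsilon\lambda'$. Since $2e^\varepsilon-1\le e^{2\varepsilon}$, this gives (3). □

*Proof of Theorem 1.2.* As E ≤ 3R, it suffices to derive a contradiction from

$$2E^2\le k\qquad\text{and}\qquad E\le\frac{\ln Q}{10\varepsilon}.$$

Take J = L gadgets with uniform stops and $B=\lfloor n/(4E^2)\rfloor$. They contain at most n points. Together with the padding, they need at most $LE+1\le k$ clusters.

Suppose that all stops of some gadget were good. Applying (3) for the E steps from D to L gives

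$$(B-S')/k\le m_c(L)\le6\lambda'Ee^{2\varepsilon E}.$$

Hence $n=O(kZE^3e^{2\varepsilon E})$. Since $\varepsilon E\le e^{\varepsilon E}$, this means $Q=O(e^{5\varepsilon E})=O(\sqrt Q)$, which is false for $Q\ge Q_0$.

So each gadget has a stop that is not good, whatever happened before it. All L actual stops are therefore good with probability at most $(1-1/L)^L\le1/e$. By Lemma 4.1 and Claim 4.2, the output is valid with probability at most 1/e + 1/10 < 1/2, a contradiction.

For the last statement, assume 2E ≤ k in place of $2E^2\le k$, and use one gadget with the same B. The algorithm then fails with probability at least 1/L − 1/(10L) > 1/(2k). □

### 4.2 Purely additive violation

*Proof of Theorem 1.4.* For the lower bound, suppose 2E+1 ≤ k. Use two gadgets with stops uniform in {L−1, L}, and take $B=\lfloor n/(2k)\rfloor$.

If both stops of a gadget were good, Lemma 4.3 with ε = 0 would give $(B-S')/k\le6\lambda'$. This contradicts $n\ge Q_0k^2Z$. By Lemma 4.1 and Claim 4.2, the output is then valid with probability at most 1/4 + 1/10 < 1/2. Therefore 2E+1 > k, and R = Ω(k).

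The upper bound applies standard ball carving with exponential radii [3], which has been used online in [4] and for k-center in [9]. Open centers as in step 1 of Algorithm 1. Give $c_j$ a ball of radius $2+Y_j$, where the $Y_j$ are independent exponential variables of mean 8k. Assign each point to the earliest ball that contains it. Some existing ball contains the point on arrival, so later balls do not affect this choice.

Fix the stream and an optimal cluster O. Condition on $c_j$ having the first ball that meets O. Since O has diameter at most 2, memorylessness shows that this ball misses part of O with probability at most 2/(8k).

With probability at least 3/4, no optimal cluster is split. Every output cluster is then a union of optimal clusters, and so is exactly fair. Also with probability at least 3/4, all radii are at most 2 + 8k ln(4k). Both events hold with probability at least 1/2. □

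### 4.3 A tight example for blind algorithms

*Proof of Theorem 1.3.* Here $Z=\lambda+\log_2n$. Suppose that E+1 ≤ k and $E\le(\ln Q)/(10\varepsilon)$. Define

$$M_0=\lceil400kZ/\varepsilon^2\rceil,\qquad M_i=\lceil e^{4\varepsilon}M_{i-1}\rceil\quad(1\le i<E).$$

For each 0 ≤ i < E, place $M_i$ red points at position i and $M_i$ blue points at position i+1. These form E exactly fair clusters of radius 1.

Since $M_0\ge1/\varepsilon$, we have $M_i\le e^{5\varepsilon}M_{i-1}$. The number of points is thus at most $M_0e^{5\varepsilon E}/\varepsilon\le401n/\sqrt Q\le n$. At every position below E, the fraction of blue points is at most

$$\frac1{1+e^{4\varepsilon}}\le\frac{e^{-2\varepsilon}}2 .$$

Fix the identifiers and locations, and shuffle the colors uniformly and independently within each position. The output of a blind algorithm is independent of this shuffle. Fix any output with at most k clusters and ratio R.

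Some cluster contains at least $M_0/k$ points of position 0. Let $m\ge400Z/\varepsilon^2$ be its size. Its diameter is at most D, so it lies entirely in positions below E. Its number of blue points is a sum of independent hypergeometric variables, with mean at most $e^{-2\varepsilon}m/2$ and variance at most m/4.

Fairness requires at least $e^{-\varepsilon}m/2-\lambda$ blue points. For ε ≤ 1, we have $(e^{-\varepsilon}-e^{-2\varepsilon})/2\ge\varepsilon/10$, and our bound on m gives $\lambda\le\varepsilon m/20$. The count must therefore exceed its mean by at least εm/20. By Chebyshev's inequality, this has probability at most $100/(\varepsilon^2m)\le1/4$.

Hence, for some fixed coloring, the algorithm succeeds with probability at most 1/4. This contradiction, together with E ≤ 3R, proves the theorem. □

## 5 CONCLUSION

Given the scale of the optimum, approximately fair clusters can be formed as points arrive, with k stored points and no knowledge of the groups. For $(\varepsilon^{-1}\ln n)^2\le k\le n^{1/4}$, the cost is a factor Θ(ε⁻¹ log n) in the radius. Seeing the groups does not reduce it for small-memory one-pass algorithms, and unlimited passes do not reduce it for blind ones. Constant ratios in small memory, such as that of [6], need both the groups and a second pass.

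We leave open whether the additive term in Theorem 1.1 can be made constant, and whether the factor log k in Theorem 1.4 can be removed. Our one-pass lower bound uses an adversarial order and final labels. It does not address random arrival orders, or models in which clusters may later be merged [8].
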